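\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the rate of convergence of difference quotients for strongly cone-paraconvex mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the difference quotients of strongly cone-paraconvex mappings converge along a line, in the mean and almost everywhere. The modulus is $\alpha(t)=t^\gamma$, $1<\gamma<2$, and the cone is closed and satisfies a lower $q$-estimate, $1<q<\infty$, as every normal cone in a space of cotype $q$ does. In Hilbert spaces the worst mean rate is $t^{\gamma-1}$ for $\gamma<3/2$, $\sqrt t\exp(c\sqrt{|\log t|})$ for $\gamma=3/2$, and $\sqrt t\,|\log t|^{c}$ for $\gamma>3/2$. We find the threshold value of $c$ in terms of the constant in the lower estimate. The lower bounds come from $C^1$ mappings whose quotients converge slowly at every point. For an arbitrary modulus, the almost everywhere rate $\sqrt t$ of cone convex mappings persists for all closed normal cones in Hilbert spaces if and only if $\liminf_{t\to0^+}\alpha(t)/t^2<\infty$.
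\end{abstract}

\noindent{\bf Mathematics Subject Classification.} Primary 49J50; Secondary 46B40, 52A41

\noindent{\bf Keywords:} directional derivative, rate of convergence, strongly paraconvex mappings, normal cones, cotype

\section{Introduction}

Strongly paraconvex, or semiconvex, functions share many differentiability properties with convex functions, see \cite{CS}. Their vector-valued version is due to Rolewicz \cite{Ro}. Bednarczuk and Le\'sniewski \cite[Theorem 4.2]{BL} extended a theorem of Valadier \cite{Va} from cone convex to strongly cone-paraconvex mappings: directional derivatives exist if the range space is weakly sequentially complete and the cone is closed and normal. Le\'sniewski \cite{Le} showed that existence fails, for a suitable normal cone, in every space containing $c_0$. Generic differentiability was studied by Borwein \cite{Bo} and by Vesel\'y and Zaj\'\i\v cek \cite{VZ13} for cone convex mappings, and in \cite{BL2} for strongly cone-paraconvex ones. These results are qualitative, and we know of no earlier estimate of the rate of convergence for strongly cone-paraconvex mappings with infinite-dimensional range.

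A \emph{modulus} is a nondecreasing function $\alpha:\R_+\to\R_+$ with $\alpha(t)/t\to0$ as $t\to0^+$. Throughout, $Y$ is a real Banach space, $K\subset Y$ is a closed convex cone, $k_0\in K$, and $y\le z$ means $z-y\in K$. A mapping $F$ from a convex subset $A$ of a normed space into $Y$ is \emph{strongly $\alpha$-$k_0$ paraconvex} with constant $C\ge0$ if
\begin{equation}\label{def}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)+C\min\{\lambda,1-\lambda\}\,\alpha(\|x_1-x_2\|)\,k_0
\end{equation}
for $x_1,x_2\in A$ and $\lambda\in[0,1]$. For $C=0$ it is \emph{$K$-convex}. A directional derivative depends only on the restriction of $F$ to a line, so we take for $A$ an interval of $\R$ and study
$$
R_F(x,t):=\Big\|\frac{F(x+t)-F(x)}{t}-F'(x;1)\Big\|,\qquad t>0 .
$$
At a single point $R_F(x,t)$ can tend to zero arbitrarily slowly, even for real convex functions. We therefore ask for estimates valid for almost every $x$, or in the mean.

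The assumptions of \cite{BL} alone give no such estimate (Example \ref{norate}). For $K$-convex mappings and a normal cone $K$, the rate $t^{1/q}$, $1<q<\infty$, holds almost everywhere exactly when $K$ satisfies a \emph{lower $q$-estimate} (Proposition \ref{convex}). By this we mean that, for some $N\ge1$,
\begin{equation}\label{lower}
\Big(\sum_{i=1}^m\|y_i\|^q\Big)^{1/q}\le N\Big\|\sum_{i=1}^m y_i\Big\|\qquad\text{for all } m \text{ and all } y_1,\dots,y_m\in K .
\end{equation}
For $\alpha(t)=t^2$ the rate is the same, since adding a quadratic term makes $F$ cone convex \cite[Example 2.1]{BL}. One might expect the rate $t^{1/q}+\alpha(t)/t$ in general.

In the present paper we show that this is false. Let $\alpha(t)=t^\gamma$, $1<\gamma<2$, let $\theta:=1-1/q$, and for $\Lambda>1$ put
\begin{equation}\label{Phi}
\Phi_\Lambda(t):=\begin{cases}
t^{1/q}\,|\log t|^{\,\log\Lambda/\log\frac{\theta}{2-\gamma}}&\text{if }\gamma>1+1/q,\\[3pt]
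t^{1/q}\exp\sqrt{2\theta\,\log\Lambda\,|\log t|}&\text{if }\gamma=1+1/q,\\[3pt]
t^{\gamma-1}&\text{if }\gamma<1+1/q.
\end{cases}
\end{equation}
Our main result (Theorem \ref{main}) says that, under \eqref{lower}, the local $L_q$-means of $R_F(\cdot,t)$ are $O(\Phi_\Lambda(t))$ for every $\Lambda>N$. On the other hand, for $1<\Lambda<N$ there is an example satisfying \eqref{lower} in which $R_F(x,t)\ge c\,\Phi_\Lambda(t)$ for all $x$ and all small $t$. For $q=2$ the example takes values in a Hilbert space. Thus, when $\gamma\ge1+1/q$, the constant $N$ affects the order of convergence and not only the constant in front of it. We also obtain the almost everywhere rates, and bounds for more general moduli.

\section{Preliminary facts}

We fix $1<q<\infty$ and $\theta=1-1/q$. The letter $B$ denotes positive constants which may change from line to line. They may depend on the fixed data, but not on points, scales or indices.

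The cone $K$ is \emph{normal} with constant $\nu$ if $0\le y\le z$ implies $\|y\|\le\nu\|z\|$. A cone satisfying \eqref{lower} is normal with constant $N$. The name of \eqref{lower} is borrowed from Banach lattices \cite[Section 1.f]{LT}, where the inequality is required only for disjoint vectors. The following observation is the classical link between cotype and unconditional sums, cf.\ \cite[Chapter 11]{DJT}.

\begin{example}\label{cotype}
Let $Y$ have cotype $q$, that is, $\sum\|y_i\|^q\le C_q^q\,\mathbb E\|\sum\pm y_i\|^q$ for all finite families, the signs being independent and symmetric. If $K$ is normal and $y_i\in K$, then $\|\sum\pm y_i\|\le2\nu\|\sum y_i\|$. Hence \eqref{lower} holds with $N=2\nu C_q$. In particular, every normal cone in a Hilbert space satisfies a lower $2$-estimate.
\end{example}

For a modulus $\alpha$ we write
$$
\omega(t):=\frac{\alpha(t)}{t},\qquad \sigma(t):=\frac{\alpha(t)}{t^2},\qquad \omega(0):=0 .
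$$
We call $\alpha$ \emph{admissible} if $\alpha(1)=1$, the function $\omega(t)/t^\delta$ is nondecreasing for some $\delta>0$, and $\sigma$ is nonincreasing with $\sigma(t)\to\infty$ as $t\to0^+$. Then $\omega$ is nondecreasing and continuous. The powers $t^\gamma$, $1<\gamma<2$, are admissible.

One sequence of scales governs both the upper and the lower bounds. Let $\alpha$ be admissible and $\Lambda>1$. Put $r_0=T_0=1$ and, for $j\ge1$,
\begin{equation}\label{scales}
T_j:=\Lambda^j r_{j-1}^{-\theta},\qquad r_j:=\max\{2^{-n}:\ n=0,1,2,\dots,\ \ \sigma(2^{-n})\ge T_j\}.
\end{equation}
Put also $\psi_j:=\Lambda^jr_j^{1/q}$.

\begin{lemma}\label{lemscales}
The sequence $(r_j)$ is nonincreasing and tends to $0$. Moreover,
\begin{itemize}
\item[(i)] $T_j\le\sigma(r_j)\le2T_j$ for $j\ge0$,
\item[(ii)] $\omega(t)\le2\Lambda^jt^{1/q}$ for $r_j\le t\le1$,
\item[(iii)] $\sum_{j\ge1}\sigma(r_j)\min\{t,r_j\}\le B\omega(t)$ for $0<t\le1$,
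\item[(iv)] $\psi_j\le B\Lambda^{-\delta(j-i)/q}\,\psi_i$ for $j\ge i\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $T_1=\Lambda>\sigma(1)$, so $r_1\le1/2$. If $r_j\le r_{j-1}$, then $T_{j+1}\ge\Lambda T_j$ and hence $r_{j+1}\le r_j$. For $j\ge1$ the monotonicity of $\omega$ and the maximality of $r_j$ give $\sigma(r_j)\le2\sigma(2r_j)<2T_j$. This proves (i). For $j\ge i\ge0$ it follows that
\begin{equation}\label{geom}
\frac{r_j}{r_i}\le\frac{\sigma(r_i)}{\sigma(r_j)}\le2\Lambda^{-(j-i)},\qquad
\frac{\omega(r_j)}{\omega(r_i)}\le\Big(\frac{r_j}{r_i}\Big)^{\delta}\le2^\delta\Lambda^{-\delta(j-i)} .
\end{equation}
In particular $r_j\to0$.

(ii) The case $j=0$ is trivial. Otherwise $r_i\le t\le r_{i-1}$ for some $1\le i\le j$, and $\omega(t)t^{-1/q}=\sigma(t)t^\theta\le2T_ir_{i-1}^\theta=2\Lambda^i$.

(iii) Let $r_{n+1}<t\le r_n$. By \eqref{geom}, the terms with $j\le n$ add up to at most $B\sigma(r_n)t\le B\omega(t)$, and the others to at most $B\omega(r_{n+1})\le B\omega(t)$.

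(iv) Let $p_j:=-\log\psi_j$ and $o_j:=-\log\omega(r_j)$ for $j\ge0$, and $o_j:=0$ for $j<0$. Since $\psi_j^q/\psi_{j-1}^{q-1}=\Lambda^{q-1}r_jT_j$, part (i) gives $p_j=\theta p_{j-1}+o_j/q+O(1)$. As $p_0=0$ and $\theta<1$, we get
$$
p_j=\frac1q\sum_{l\ge0}\theta^l o_{j-l}+O(1).
$$
The sequence $(o_j)$ is nondecreasing, so $p_j-p_i\ge(o_j-o_i)/q-B$ for $j\ge i$. It remains to apply \eqref{geom}.
\end{proof}

For $0<t\le1$ we define
$$
n(t):=\max\{j:\ r_j\ge t\},\qquad \Psi_\Lambda(t):=t^{1/q}\Lambda^{n(t)} .
$$
Note that $n(t)$ depends on $\Lambda$, and that $n(t)\to\infty$ as $t\to0^+$.

\begin{lemma}\label{powers}
Let $\alpha(t)=t^\gamma$, $1<\gamma<2$. Then $\Psi_\Lambda/\Phi_\Lambda$ lies between two positive constants on $(0,1/2]$. In the three cases of \eqref{Phi}, $n(t)$ has order $\log|\log t|$, $\sqrt{|\log t|}$ and $|\log t|$, respectively, as $t\to0^+$.
\end{lemma}

\begin{proof}
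Let $x_j:=|\log r_j|$ and $\rho:=\theta/(2-\gamma)$. By Lemma \ref{lemscales}(i),
$$
x_j=\rho x_{j-1}+\frac{j\log\Lambda+\varepsilon_j}{2-\gamma},\qquad 0\le\varepsilon_j\le\log2,\qquad x_0=0 .
$$
Moreover $x_{n(t)}\le|\log t|<x_{n(t)+1}$. The three cases correspond to $\rho>1$, $\rho=1$ and $\rho<1$.

If $\rho>1$, then $x_j/\rho^j$ increases to a finite positive limit, so $n(t)=\log|\log t|/\log\rho+O(1)$.

If $\rho=1$, then $x_j=j^2\log\Lambda/(2\theta)+O(j)$, so $n(t)=\sqrt{2\theta|\log t|/\log\Lambda}+O(1)$.

If $\rho<1$, then $x_j=j\log\Lambda/(1+1/q-\gamma)+O(1)$, so $n(t)\log\Lambda=(1+1/q-\gamma)|\log t|+O(1)$.

Substituting these formulas into the definition of $\Psi_\Lambda$ gives the assertion.
\end{proof}

\section{Convergence of difference quotients}

Let $J\subset\R$ be an open interval. For $F:J\to Y$ and $a<b$ put $S(a,b):=(F(b)-F(a))/(b-a)$. If $a<b<c$ and $b=\lambda a+(1-\lambda)c$, then $S(a,c)=(1-\lambda)S(a,b)+\lambda S(b,c)$ and
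\begin{equation}\label{identity}
\lambda F(a)+(1-\lambda)F(c)-F(b)=\lambda(1-\lambda)(c-a)\big(S(b,c)-S(a,b)\big).
\end{equation}
Hence, for any modulus and with $k:=Ck_0$, condition \eqref{def} implies
\begin{equation}\label{slopes}
S(a,b)-\omega(c-a)k\le S(a,c)\le S(b,c)+\omega(c-a)k .
\end{equation}
This is the approximate monotonicity of \cite[Proposition 3.2]{BL}. It shows that the left and right difference quotients at a point are order bounded for small increments, cf.\ \cite[Proposition 3.3]{BL}.

We shall also use a converse. Let $\omega$ be nondecreasing, and let $F$ be an indefinite Bochner integral of a mapping $g$ such that
\begin{equation}\label{converse}
g(x')-g(x)+C\omega(x'-x)k_0\in K\qquad\text{for }x<x' .
\end{equation}
Averaging over $x\in[a,b]$ and $x'\in[b,c]$ gives $S(b,c)-S(a,b)+C\omega(c-a)k_0\in K$. By \eqref{identity}, $F$ satisfies \eqref{def}.

Under \eqref{lower} the derivative exists without any assumption on $Y$.

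\begin{proposition}\label{exist}
Let $K$ satisfy \eqref{lower}, let $\alpha$ be admissible, and let $F:J\to Y$ be strongly $\alpha$-$k_0$ paraconvex. Then $g(x):=F'(x;1)$ exists for every $x\in J$, and
\begin{equation}\label{sandwich}
g(a)-\omega(b-a)k\le S(a,b)\le g(b)+2\omega(b-a)k\qquad\text{for }a<b\text{ in }J .
\end{equation}
\end{proposition}

\begin{proof}
By normality, $\phi(t):=S(x,x+t)$ is bounded for small $t$. If it has no limit as $t\to0^+$, there are $\varepsilon>0$ and $t_n\downarrow0$ with $\sum\omega(t_n)<\infty$ and $\|\phi(t_n)-\phi(t_{n+1})\|\ge\varepsilon$. By \eqref{slopes}, the vectors $\phi(t_n)-\phi(t_{n+1})+\omega(t_n)k$ belong to $K$. Their partial sums are bounded, so by \eqref{lower} they tend to $0$, a contradiction.

The left inequality in \eqref{sandwich} follows by letting $b\downarrow a$ in the left inequality of \eqref{slopes}. The right one follows by letting $c\downarrow b$ in $S(a,b)\le S(b,c)+2\omega(c-a)k$.
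\end{proof}

By \eqref{sandwich}, $g$ and the slopes of $F$ are bounded on compact subintervals. So $F$ is continuous and $g$ is measurable.

In the next proposition we estimate the rate. Applying \eqref{lower} at once to all increments of $g$ over a fine partition is too wasteful, because the errors $\omega(t)k$ add up. We apply it once between each two consecutive scales $r_j$ and $r_{j-1}$, and lose a factor $N$ each time.

\begin{proposition}\label{upper}
Under the assumptions of Proposition \ref{exist}, let $\Lambda>N$. Then
\begin{itemize}
\item[(i)] $\big(\int_a^{b-t}R_F(x,t)^q\,dx\big)^{1/q}=O(\Psi_\Lambda(t))$ as $t\to0^+$, for every $[a,b]\subset J$,
\item[(ii)] for every $\eta>1/q$ and almost every $x\in J$ we have $R_F(x,t)=O(n(t)^\eta\,\Psi_\Lambda(t))$ as $t\to0^+$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $[a,b]\subset J$ and an integer $m$ with $[a,b]\subset[-m,m]$. Redefine $g$ to be $g(a)$ on $(-\infty,a)$ and $g(b)$ on $(b,\infty)$. For $I=[c,d)$ write $\Delta(I):=g(d)-g(c)$. By \eqref{sandwich} and the monotonicity of $\omega$,
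\begin{equation}\label{incr}
\Delta(I)+3\omega(|I|)k\in K\qquad\text{for every such interval }I .
\end{equation}
Let $V_j$ be the maximum of $(\sum_{I\in\mathcal P}\|\Delta(I)\|^q)^{1/q}$ over all partitions $\mathcal P$ of $\R$ into half-open dyadic intervals with lengths in $[r_j,1]$. Only the intervals inside $[-m,m]$ contribute.

Let $j\ge1$ and let $\mathcal P$ be such a partition. Merge its members shorter than $r_{j-1}$ into dyadic intervals of length $r_{j-1}$. This gives a partition $\mathcal P'$ allowed in the definition of $V_{j-1}$. For $Q\in\mathcal P'$ we have
$$
s(Q):=\sum_{I\in\mathcal P,\ I\subset Q}\omega(|I|)\le2\Lambda^j|Q|^{1/q}.
$$
Indeed, for $Q\in\mathcal P$ this is Lemma \ref{lemscales}(ii). Otherwise $|Q|=r_{j-1}$ and $s(Q)\le\sigma(r_j)r_{j-1}\le2T_jr_{j-1}=2\Lambda^jr_{j-1}^{1/q}$. Applying \eqref{lower} to the vectors \eqref{incr} we obtain
\begin{equation}\label{block}
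\Big(\sum_{I\in\mathcal P,\ I\subset Q}\|\Delta(I)\|^q\Big)^{1/q}\le N\|\Delta(Q)\|+3(N+1)\|k\|\,s(Q).
\end{equation}
Taking the $\ell_q$-norm over $Q\subset[-m,m]$ gives $V_j\le NV_{j-1}+B\Lambda^j$. Since $\Lambda>N$,
\begin{equation}\label{V}
V_j\le B\Lambda^j\qquad\text{for all }j .
\end{equation}

Now let $a\le x<x+t\le b$ and $t\le1$. Put $j:=n(t)+1$ and let $h$ be the power of $2$ with $t\le h<2t$, so that $r_j<t\le h\le1$. Let $I_x$ be the dyadic interval of length $h$ containing $x$, and let $I_x'$ be the next one to the right. By \eqref{sandwich} and \eqref{incr},
$$
0\le S(x,x+t)-g(x)+\omega(t)k\le g(x+t)-g(x)+3\omega(t)k\le\Delta(I_x)+\Delta(I_x')+9\omega(2h)k .
$$
We have $\omega(2h)\le4\omega(t)\le8\Lambda^jt^{1/q}$. Hence, by normality,
\begin{equation}\label{point}
R_F(x,t)\le N\|\Delta(I_x)\|+N\|\Delta(I_x')\|+B\|k\|\Lambda^jt^{1/q}.
\end{equation}
The $L_q$-norm in $x$ of each of the first two terms is at most $Nh^{1/q}V_j$. So (i) follows from \eqref{V}.

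Let $G_j(x)$ be the maximum of $\|\Delta(I)\|/|I|^{1/q}$ over the dyadic intervals $I$ with $r_j\le|I|\le1$ and $x\in I\cup(I-|I|)$. Given $\xi>0$, consider the dyadic intervals with $r_j\le|I|\le1$ and $\|\Delta(I)\|>\xi|I|^{1/q}$. The maximal ones are disjoint and can be completed to a partition allowed in the definition of $V_j$. Their total length is therefore at most $(V_j/\xi)^q$. Together with their left neighbours they cover $\{G_j>\xi\}$, so
\begin{equation}\label{weak}
|\{G_j>\xi\}|\le2(V_j/\xi)^q .
\end{equation}
By \eqref{V} and the Borel--Cantelli lemma, for almost every $x$ we have $G_j(x)\le j^\eta\Lambda^j$ for all large $j$. Together with \eqref{point} this proves (ii).
\end{proof}

For cone convex mappings no such loss occurs, and assumption \eqref{lower} is necessary.

\begin{proposition}\label{convex}
Let $K$ be normal.
\begin{itemize}
\item[(i)] If $K$ satisfies a lower $q$-estimate, then every $K$-convex $F:J\to Y$ satisfies $R_F(x,t)=O(t^{1/q})$ for almost every $x\in J$.
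\item[(ii)] Otherwise there is a $K$-convex $F:\R\to Y$, with a right derivative everywhere, such that $\limsup_{t\to0^+}R_F(x,t)/t^{1/q}=\infty$ for every $x\in[0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We use the previous proof with $k=0$ and any admissible modulus. Inequality \eqref{block}, applied to dyadic intervals $Q$ of length $1$, gives $V_j\le NV_0$. Since $G_j$ increases with $j$, \eqref{weak} shows that $\sup_jG_j<\infty$ almost everywhere. Now apply \eqref{point}.

(ii) For each $n\ge1$ choose finitely many nonzero $y_{n,i}\in K$ with $\|\sum_iy_{n,i}\|\le2^{-n}$ and $\sum_i\|y_{n,i}\|^q=n^q$. Divide $[0,1)$ into consecutive intervals $[b_{n,i-1},b_{n,i})$ of lengths $\|y_{n,i}\|^q/n^q$, and put
\begin{equation}\label{series}
F(x):=\sum_n\sum_i(x-b_{n,i})_+\,y_{n,i}.
\end{equation}
The $n$-th inner sum is $K$-convex, vanishes at $0$ and is Lipschitz with constant $\nu2^{-n}$. So $F$ is $K$-convex and can be differentiated from the right term by term.

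Let $x\in[b_{n,i-1},b_{n,i})$ and $t_n:=2(b_{n,i}-b_{n,i-1})$. Each term of \eqref{series} contributes an element of $K$ to $S(x,x+t_n)-F'(x;1)$, and the term $(n,i)$ contributes at least $y_{n,i}/2$. Thus
$$
R_F(x,t_n)\ge\frac{\|y_{n,i}\|}{2\nu}=\frac{n(t_n/2)^{1/q}}{2\nu}.
$$
Finally $t_n\to0$, because $\|y_{n,i}\|\le\nu2^{-n}$.
\end{proof}

\begin{example}\label{norate}
The space $Y=(\bigoplus_m\ell_\infty^m)_{\ell_2}$ is reflexive and its coordinatewise cone is normal, so the theorem of \cite{BL} applies to it. Let $\varepsilon(t)>0$ be any function tending to $0$ as $t\to0^+$. Choose integers $m_n\uparrow\infty$ with $\varepsilon(2/m_n)\le4^{-n}$. In \eqref{series} take $b_{n,i}=i/m_n$, and let $y_{n,i}$ be $2^{-n}$ times the $i$-th unit vector of $\ell_\infty^{m_n}$. As above, $R_F(x,2/m_n)\ge2^{-n-1}$. Hence $\limsup_{t\to0^+}R_F(x,t)/\varepsilon(t)=\infty$ for every $x\in[0,1)$.
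\end{example}

The next example, a lacunary sawtooth series, shows that the almost everywhere rate can be worse than the mean rate.

\begin{example}\label{scalar}
Let $Y=\R$, $K=\R_+$, $k_0=1$, $\alpha(t)=t^\gamma$ and $\beta:=\gamma-1\in(0,1)$. Let $F$ be an indefinite integral of the right-continuous function
$$
g(x):=-\sum_{n\ge0}2^{-n\beta}\{2^nx\},
$$
where $\{\cdot\}$ is the fractional part. For $x<x'\le x+t$ we have
$$
g(x')-g(x)\ge-\sum_{n\ge0}2^{-n\beta}\min\{1,2^nt\}\ge-Bt^\beta .
$$
So \eqref{converse} holds and $F$ is strongly paraconvex. If moreover $2^nt\le1$ and $(x,x']$ meets $2^{-n}\Z$, then the jump of the $n$-th term gives $g(x')-g(x)\ge2^{-n\beta}-Bt^\beta$.

Split the binary digits of $x\in(0,1)$ into consecutive blocks of lengths $d_m:=\lfloor\log_2m\rfloor$, $m\ge2$. Let $n_m=O(m\log m)$ be the number of digits before block $m$. The events that block $m$ consists of ones are independent and have probability at least $1/m$. So for almost every $x$ infinitely many of them occur. For such $m$ put $t:=2^{1-n_m-d_m}$. Then $(x,x+t/2]$ meets $2^{-n_m}\Z$, and therefore
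$$
R_F(x,t)\ge\tfrac12\,2^{-n_m\beta}-Bt^\beta\ge\big(\tfrac12(m/4)^\beta-B\big)t^\beta .
$$
Since $|\log t|=O(m\log m)$, for almost every $x\in(0,1)$ and every $\eta<\beta$ we get
$$
\limsup_{t\to0^+}\frac{R_F(x,t)}{t^\beta|\log t|^\eta}=\infty .
$$
\end{example}

\section{Main result}

We now show that the loss of a factor $N$ at every scale can really occur. We start from the cone convex curve $x\mapsto(x-\cdot)_+$ in $L_q$, for which $R_F(x,t)=(t/(q+1))^{1/q}$. We enlarge the norm to slow down the convergence, and shrink the cone to keep \eqref{lower}. The curve is then only paraconvex.

Let $\alpha$ be admissible and $\Lambda>1$. For $j\ge1$ let $\mathcal S_j$ be the space of functions on $[0,1)$ which are constant on the dyadic intervals of length $r_j$, and let $P_j$ be the averaging projection onto $\mathcal S_j$. For $j\le0$ put $\mathcal S_j:=\{0\}$ and $P_j:=0$. Let $E_j(u)$ and $e_j(u)$ be the distances from $u$ to $\mathcal S_j$ in $L_q$ and in $L_1$, respectively. Since $P_j$ is a contraction,
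\begin{equation}\label{proj}
\tfrac12\|u-P_ju\|_q\le E_j(u)\le\|u-P_ju\|_q ,
\end{equation}
with equality on the right for $q=2$. Let $Z$ be the space of all $u\in L_q[0,1)$ with
$$
\|u\|_Z:=\Big(\sum_{j\in\Z}\Lambda^{jq}E_j(u)^q\Big)^{1/q}<\infty .
$$
This is an approximation space of the usual kind, cf.\ \cite[Chapter 7]{DL}. It is complete, by Fatou's lemma and the inequality $\|u\|_q\le\|u\|_Z$. Put
$$
Y:=Z\times\R,\qquad\|(u,\mu)\|:=(\|u\|_Z^q+|\mu|^q)^{1/q}.
$$
By \eqref{proj}, the map $u\mapsto(\Lambda^j(u-P_ju))_j$ embeds $Z$ into $\ell_q(L_q)$. So $Y$ is isomorphic to a subspace of $L_q$, and for $q=2$ it is a Hilbert space.

The functional
$$
[u]:=\sum_{j\ge1}\sigma(r_j)\,e_j(u)\in[0,\infty]
$$
is sublinear and lower semicontinuous on $Z$. Hence, for $M>0$,
$$
K_M:=\{(u,\mu)\in Y:\ u\ge0\text{ a.e.},\ \ \mu\ge M[u]\}
$$
is a closed convex cone. It contains $k_0:=(0,1)$. The construction rests on the following lemma.

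\begin{lemma}\label{cone}
Let $N>\Lambda$. If $M$ is large enough, then $K_M$ satisfies \eqref{lower} with constant $N$.
\end{lemma}

\begin{proof}
Let $y_i=(u_i,\mu_i)\in K_M$, $1\le i\le m$, and $y=(w,\mu):=\sum_iy_i$. The constants below depend only on $\alpha$, $q$ and $\Lambda$. Choose $w_j\in\mathcal S_j$ with $\|w-w_j\|_q=E_j(w)$, and put
$$
H_j:=\|w_{j-1}\|_\infty .
$$
Thus $H_j=0$ for $j\le1$. For $l\ge1$ the function $w_l-w_{l-1}$ belongs to $\mathcal S_l$, so
$$
\|w_l-w_{l-1}\|_\infty\le r_l^{-1/q}\|w_l-w_{l-1}\|_q\le2r_l^{-1/q}E_{l-1}(w)\le\frac{2\Lambda\|y\|}{\psi_l}.
$$
Summing over $l\le j-1$ and using Lemma \ref{lemscales}(iv), we get $H_j\le B\|y\|/\psi_{j-1}$ for $j\ge1$. Since $\Lambda^{jq}/\psi_{j-1}^{q-1}=\Lambda^{q-1}T_j$, Lemma \ref{lemscales}(i) gives a constant $B_1$ such that
\begin{equation}\label{height}
\Lambda^{jq}H_j^{q-1}\le B_1\|y\|^{q-1}\sigma(r_j)\qquad\text{for }j\ge1 .
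\end{equation}
For each $j\in\Z$ we cut $u_i$ at the height $H_j$:
$$
u_i=v_{ij}+z_{ij},\qquad v_{ij}:=\min\{u_i,H_j\},\qquad z_{ij}:=(u_i-H_j)_+ .
$$

Since $u_i\ge0$, we have $\sum_iz_{ij}\le(w-H_j)_+\le|w-w_{j-1}|$ almost everywhere. Therefore $\sum_i\|z_{ij}\|_q^q\le\|\sum_iz_{ij}\|_q^q\le E_{j-1}(w)^q$, and
\begin{equation}\label{top}
\sum_{i,j}\Lambda^{jq}\|z_{ij}\|_q^q\le\Lambda^q\|w\|_Z^q .
\end{equation}

For $j\le0$ we have $v_{ij}=0$. For $j\ge1$ and $f\in\mathcal S_j$, the function $\tilde f:=\min\{f_+,H_j\}$ belongs to $\mathcal S_j$ and satisfies $|v_{ij}-\tilde f|\le\min\{H_j,|u_i-f|\}$. Hence $E_j(v_{ij})^q\le H_j^{q-1}e_j(u_i)$. By \eqref{height} and the definition of $K_M$,
\begin{equation}\label{bottom}
\sum_{i,j}\Lambda^{jq}E_j(v_{ij})^q\le B_1\|y\|^{q-1}\sum_i[u_i]\le\frac{B_1}{M}\|y\|^{q-1}\mu\le\frac{B_1}{M}\|y\|^q .
\end{equation}

Finally, $E_j(u_i)\le\|z_{ij}\|_q+E_j(v_{ij})$ and $\sum_i\mu_i^q\le\mu^q$. By Minkowski's inequality, \eqref{top} and \eqref{bottom},
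$$
\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le\big(\Lambda^q\|w\|_Z^q+\mu^q\big)^{1/q}+\Big(\frac{B_1}M\Big)^{1/q}\|y\|\le\Big(\Lambda+\Big(\frac{B_1}M\Big)^{1/q}\Big)\|y\| .
$$
It is enough to take $M\ge B_1/(N-\Lambda)^q$.
\end{proof}

\begin{theorem}\label{example}
Let $\alpha$ be admissible, $1<q<\infty$ and $1<\Lambda<N$. There exist a Banach space $Y$ isomorphic to a subspace of $L_q$ (a Hilbert space if $q=2$), a closed convex cone $K\subset Y$ satisfying \eqref{lower} with constant $N$, a vector $k_0\in K\setminus\{0\}$ and a strongly $\alpha$-$k_0$ paraconvex mapping $F:[0,1]\to Y$ of class $C^1$ such that
$$
R_F(x,t)\ge c_q\Psi_\Lambda(t)\qquad\text{whenever }0\le x<x+t\le1 .
$$
Here $c_q=\frac12\big((q+1)^{-1/q}-\frac12\big)>0$.
\end{theorem}

\begin{proof}
Take $Y$ and $k_0$ as above, and $K=K_M$ from Lemma \ref{cone}. Let $I\subset[0,1)$ be an interval of length $t$, and let $j\ge1$. Comparing $I$ with the union of the dyadic intervals of length $r_j$ contained in it, we see that
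$$
E_j(\mathbf 1_I)^q\le\min\{t,2r_j\},\qquad e_j(\mathbf 1_I)\le\min\{t,2r_j\}.
$$
By Lemma \ref{lemscales}(iii), $[\mathbf 1_I]\le B\omega(t)$. Moreover,
$$
\|\mathbf 1_I\|_Z^q\le\frac{t}{1-\Lambda^{-q}}+\sum_{j\ge1}\min\{\Lambda^{jq}t,\,2\psi_j^q\}.
$$
The right-hand side is finite and tends to $0$ with $t$, because $\sum\psi_j^q<\infty$ by Lemma \ref{lemscales}(iv). Hence
$$
g(x):=(\mathbf 1_{[0,x)},0)
$$
defines a continuous mapping from $[0,1]$ to $Y$ which satisfies \eqref{converse} with $C=BM$. So $F(x):=\int_0^xg$ is of class $C^1$ and strongly $\alpha$-$k_0$ paraconvex.

We have $S(x,x+t)-g(x)=(\tau,0)$, where $\tau(s)=(x+t-s)/t$ on $[x,x+t)$ and $\tau=0$ elsewhere. Thus $\|\tau\|_q=(t/(q+1))^{1/q}$ and $\|\tau\|_1=t/2$. Let $j:=n(t)$. Then $\|P_j\tau\|_1\le t/2$ and $\|P_j\tau\|_\infty\le t/(2r_j)\le1/2$, so $\|P_j\tau\|_q\le t^{1/q}/2$. By \eqref{proj},
$$
R_F(x,t)\ge\Lambda^jE_j(\tau)\ge\tfrac12\Lambda^j\big(\|\tau\|_q-\|P_j\tau\|_q\big)\ge c_q\Lambda^jt^{1/q}.
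$$
The constant $c_q$ is positive since $2^q>q+1$ for $q>1$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $1<q<\infty$, $N\ge1$ and $\alpha(t)=t^\gamma$ with $1<\gamma<2$. Let $\Phi_\Lambda$ be given by \eqref{Phi}. Consider all strongly $\alpha$-$k_0$ paraconvex mappings $F$ from an open interval $J$ into a Banach space ordered by a closed convex cone satisfying \eqref{lower} with constant $N$.
\begin{itemize}
\item[(i)] Let $\Lambda>N$. For every such $F$ and every $[a,b]\subset J$,
$$
\Big(\int_a^{b-t}R_F(x,t)^q\,dx\Big)^{1/q}=O(\Phi_\Lambda(t))\qquad\text{as }t\to0^+ .
$$
If $\gamma\ge1+1/q$, then also $R_F(x,t)=O(\Phi_\Lambda(t))$ for almost every $x\in J$.
\item[(ii)] Let $1<\Lambda<N$. There are $c>0$ and such a mapping $F$ on $(0,1)$, of class $C^1$, with $R_F(x,t)\ge c\,\Phi_\Lambda(t)$ whenever $0<x<x+t<1$ and $t\le1/2$. Its range space is isomorphic to a subspace of $L_q$, and is a Hilbert space if $q=2$.
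\item[(iii)] Let $\gamma<1+1/q$. If $\eta>\gamma-1$, then every such $F$ satisfies $R_F(x,t)=O(t^{\gamma-1}|\log t|^\eta)$ for almost every $x\in J$. If $\eta<\gamma-1$, this estimate fails almost everywhere for some real-valued $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The mean estimate follows from Proposition \ref{upper}(i) and Lemma \ref{powers}. Let $\gamma\ge1+1/q$ and choose $N<\Lambda'<\Lambda$. By Lemma \ref{powers}, $n(t)\Psi_{\Lambda'}(t)=O(\Phi_\Lambda(t))$, where $n(t)$ corresponds to $\Lambda'$. Apply Proposition \ref{upper}(ii) with $\Lambda'$ and $\eta=1$.

(ii) This follows from Theorem \ref{example} and Lemma \ref{powers}.

(iii) Let $\eta>\gamma-1$. Choose $p\ge q$ with $\gamma-1<1/p<\eta$. The cone satisfies a lower $p$-estimate, and $\gamma<1+1/p$. Proposition \ref{upper}(ii) and Lemma \ref{powers}, with $p$ in place of $q$, give the estimate. The last assertion is Example \ref{scalar}, since $\R_+$ satisfies \eqref{lower} with constant $1$.
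\end{proof}

It follows that the quadratic modulus of \cite[Example 2.1]{BL} is essentially the only one for which the cone convex rate is preserved.

\begin{corollary}\label{dichotomy}
For an arbitrary modulus $\alpha$ the following conditions are equivalent.
\begin{itemize}
\item[(i)] $\liminf_{t\to0^+}\alpha(t)/t^2<\infty$.
\item[(ii)] Every strongly $\alpha$-$k_0$ paraconvex mapping from $(0,1)$ into a Hilbert space ordered by a closed convex normal cone satisfies $R_F(x,t)=O(\sqrt t)$ for almost every $x$.
\item[(iii)] Every such mapping satisfies $R_F(x,t)=O(\sqrt t)$ for at least one $x$.
\end{itemize}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii). Choose $c>0$ and $s_n\downarrow0$ with $\alpha(2s_n)\le2cs_n^2$, and put $G(x):=F(x)+cx^2k$. By \eqref{def} with $\lambda=1/2$,
$$
G(x+s_n)+G(x-s_n)-2G(x)\in K\qquad\text{whenever }x\pm s_n\in(0,1).
$$
Let $y^*\in Y^*$ be nonnegative on $K$. The function $y^*\circ G$ is continuous by \eqref{slopes}, and its upper second symmetric derivative is nonnegative everywhere. Such a function is convex \cite[Chapter I, Section 10]{Zy}. By separation, $G$ is $K$-convex. Now apply Example \ref{cotype} and Proposition \ref{convex}(i). The quadratic term contributes only $O(t)$.

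(ii)$\Rightarrow$(iii) is obvious.

(iii)$\Rightarrow$(i). Suppose that $\sigma(t)\to\infty$ as $t\to0^+$. Put
$$
\sigma_0(t):=\inf_{0<s\le\min\{t,1\}}\sigma(s),\qquad\sigma_1(t):=\inf_{u\ge1}\sqrt u\,\sigma_0(tu).
$$
Both functions are positive and nonincreasing, and $\sigma_1\le\sigma$ on $(0,1]$. The function $\sqrt t\,\sigma_1(t)=\inf_{s\ge t}\sqrt s\,\sigma_0(s)$ is nondecreasing. Moreover, $\sigma_1(t)\ge\min\{\sigma_0(\sqrt t),\,t^{-1/4}\sigma_0(1)\}\to\infty$ as $t\to0^+$. So $\alpha_1(t):=t^2\sigma_1(t)/\sigma_1(1)$ is admissible, with $\delta=1/2$, and $\alpha_1\le B\alpha$ on $[0,1]$.

The mapping given by Theorem \ref{example} for $\alpha_1$ and $q=2$ is therefore strongly $\alpha$-$k_0$ paraconvex. It satisfies $R_F(x,t)/\sqrt t\ge c_2\Lambda^{n(t)}\to\infty$ at every point, so (iii) fails.
\end{proof}

\begin{remark}
Let $\gamma\ge1+1/q$. The order of $R_F$ does not change under an equivalent renorming of $Y$. By Theorem \ref{main}(i), the cone of Theorem \ref{main}(ii) therefore has constant at least $\Lambda$ in \eqref{lower} for every equivalent norm. This cannot happen for the positive cone of a Banach lattice satisfying \eqref{lower}. There the supremum of $(\sum\|y_i\|^q)^{1/q}$ over all positive decompositions $|y|=\sum y_i$ is an equivalent norm, by the Riesz decomposition property, and it gives $N=1$; cf.\ \cite[Section 1.f]{LT}.
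\end{remark}

\begin{remark}
Theorem \ref{main} does not decide the endpoint cases $\Lambda=N$ for $\gamma\ge1+1/q$, and $\eta=\gamma-1$ in part (iii).
\end{remark}

\end{document}
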